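# Mean Field Control with Lipschitz Costs at the Optimal Rate 1/K

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steering a large population of flexible electrical devices can be written as a finite horizon mean field control problem. For convex Lipschitz costs, the algorithm MD-MFC of Marin Moreno, Brégère, Gaillard and Oudjane has error of order $L\sqrt{\Gamma_0/K}$ after $K$ dynamic programming passes. Here $L$ is a Lipschitz constant and $\Gamma_0$ is the relative entropy between an optimal policy and the initial one. Under the same assumptions we obtain the order $L(1+\Gamma_0)/K$, for any number of states. Our algorithm keeps the closed-form policy update and feeds it prices in place of gradients. It evaluates several subgradients between two passes, but for a given accuracy it needs no more of them in total than MD-MFC, up to a constant. A matching lower bound holds for deterministic algorithms. For costs with $\alpha$-Hölder gradients we obtain the rate $K^{-(1+\alpha)}$.

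## 1 Introduction

Wind and solar production cannot be scheduled, so a grid that relies on them needs consumption that can be. Water heaters, air conditioners and vehicle chargers offer this flexibility, provided that very many of them are coordinated. When the devices follow a common randomized policy, their coordination becomes a mean field control (MFC) problem: one minimizes a convex function of the population's state-action distributions.

Marin Moreno et al. (2023), hereafter [MBGO], solve this problem by a mirror descent called MD-MFC. Their main theorem gives the rate $K^{-1/2}$ for convex Lipschitz costs. Each iteration evaluates one subgradient and makes one dynamic programming pass through the transition kernels. In large dimension, the exponent $1/2$ cannot be improved as a function of the number of subgradients (Nemirovski and Yudin, 1983). This obstruction says nothing about the passes, which are usually the expensive part. Our aim is to determine how many passes are needed.

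**Contributions.** Section 2 describes the problem, and Subsection 2.3 discusses earlier work. In Section 3 we build an algorithm whose error after $K$ passes and $M\ge K$ subgradient evaluations is
$$
O\Big(\frac{L(1+\Gamma_0)}{K}+L\sqrt{\frac{\Lambda}{M}}\Big).
$$
Up to an additive constant, $\Lambda$ is the smaller of $\Gamma_0$ and the logarithm of the number of state-action pairs. The number of passes for accuracy $\varepsilon$ thus falls from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$. Even for $M=K$, the factor $\Gamma_0$, which can grow linearly with the horizon, is replaced by $\Lambda$ in the $K^{-1/2}$ term. We then treat Hölder gradients and prove the lower bound. Section 4 returns to load control, and Section 5 lists open questions.

## 2 Setting and model

We write $\Delta_E$ for the probability vectors on a finite set $E$, and $D(u,v)=\sum u\log(u/v)$ for the relative entropy. Products, quotients and squares of vectors are taken coordinatewise.

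### 2.1 Controlled dynamics

Let $\mathcal X$ and $\mathcal A$ be finite state and action spaces, and let $\mathcal Z=\mathcal X\times\mathcal A$. Fix a horizon $N$, kernels $p_1,\dots,p_N$ and $\mu_0\in\Delta_{\mathcal Z}$. A policy $\pi$ induces the sequence $\mu^\pi=(\mu_n)_{1\le n\le N}$ given by
$$
\rho_n(x')=\sum_{x,a}\mu_{n-1}(x,a)\,p_n(x'|x,a),\qquad \mu_n(x,a)=\rho_n(x)\,\pi_n(a|x).
$$
These sequences form a convex set $\mathcal M$, and any $\mu\in\mathcal M$ is induced by the policy $\pi_n=\mu_n/\rho_n$ [MBGO, Proposition 3.1]. For a positive policy $\pi'$, set
$$
\Gamma(\mu^\pi,\mu^{\pi'})=\sum_{n=1}^N\sum_{x,a}\mu_n^\pi(x,a)\log\frac{\pi_n(a|x)}{\pi'_n(a|x)} .
$$
This is the relative entropy between the two laws of the trajectory [MBGO, Lemma B.1]. By data processing,
$$
D(\mu_n,\mu_n')\le\Gamma(\mu,\mu')\quad\text{for every }n. \tag{1}
$$

**Definition 2.1 (Passes).** A backward product with $p_n$ maps $V\in\mathbb R^{\mathcal X}$ to $p_nV=\sum_{x'}p_n(x'|\cdot)V(x')$. A forward product maps $\xi\in\mathbb R^{\mathcal Z}$ to $\sum_z\xi(z)p_n(\cdot|z)$. An algorithm *uses $K$ passes* if it accesses each kernel only through at most $K$ products of each kind. The products may be chosen adaptively and in any order.

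### 2.2 Optimisation problem

We consider
$$
\min_{\mu\in\mathcal M}F(\mu):=f(\mu)+R(\mu),\qquad f(\mu)=\sum_{n=1}^Nf_n(\mu_n). \tag{2}
$$
Each $f_n$ is convex and $l_n$-Lipschitz for $\|\cdot\|_1$, with $l_n>0$. At any point of $\Delta_{\mathcal Z}$ we can evaluate a subgradient of $f_n$ of sup norm at most $l_n$. We put
$$
L=\sum_nl_n,\qquad\langle u,v\rangle_l=\sum_nl_n\langle u_n,v_n\rangle .
$$
The setting of [MBGO] is $R=0$. We also allow a convex differentiable term $R$ such that, on $\mathcal M$,
$$
R(u)\le R(v)+\langle\nabla R(v),u-v\rangle+\tfrac S2\max_n\|u_n-v_n\|_1^2 . \tag{3}
$$

Let $\mu^*$ be a minimizer, let $\mu^0$ be induced by a positive policy, and let $\Gamma_0>0$ be an upper bound on $\Gamma(\mu^*,\mu^0)$. For the uniform policy one can take $\Gamma_0=N\log|\mathcal A|$. The guarantee for MD-MFC [MBGO, Theorem 3.3] is
$$
\min_{k\le K}F(\mu^k)-F(\mu^*)\le L\sqrt{2\Gamma_0/K}. \tag{4}
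$$
That paper prints $(\sum_nl_n^2)^{1/2}$ in place of $L$. However, its strong convexity estimate is for the norm $\max_n\|\cdot\|_1$, whose dual norm gives $\sum_nl_n$. Appendix C shows that the smaller constant fails for general Lipschitz costs, so we compare with (4).

### 2.3 Literature discussion

**Load control.** Cammardella et al. (2020) track a consumption signal with a quadratic cost and a relative entropy penalty. [MBGO] remove the penalty from the objective and use $\Gamma$ as a Bregman divergence; see also Neu et al. (2017). Marin Moreno et al. (2024) carry this method and its $K^{-1/2}$ rate to concave utility reinforcement learning. For general convex Lipschitz costs, we know of no faster rate that is independent of the state space.

**Mean field learning.** Faster rates are known under smoothness. Fictitious play is a Frank–Wolfe method (Geist et al., 2022) and has rate $K^{-1}$, while acceleration (Auslender and Teboulle, 2006) gives $K^{-2}$. Guillou et al. (2026) analyse Mirror-Prox with the divergence $\Gamma$ in strongly monotone games. Their Lipschitz assumption amounts to smoothness of our $F$. Bonnans et al. (2023) apply the primal-dual method of Chambolle and Pock (2011) to nonsmooth potentials. That method needs proximal maps, and its $K^{-1}$ bound involves Euclidean norms that depend on the state space. Mirror descent with the entropy of the marginals (Zimin and Neu, 2013) replaces $\Gamma_0$ by $\log|\mathcal Z|$ in (4), but its projection has no closed form.

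**Nonsmooth optimisation.** The closest work is Sherman's (2017) area convexity method, refined by Jambulapati et al. (2019) and Jambulapati and Tian (2023). It solves bilinear games between a box and a simplex at rate $K^{-1}$. We borrow its central idea, which is to weight the quadratic regularizer on the box by the current primal mass. For costs with an explicit box representation, such as total variation, a $K^{-1}$ rate with a factor $\log|\mathcal Z|$ is to be expected from those methods. They do not cover a general cost known through subgradients.

Counting two oracles separately is the idea of gradient sliding (Lan, 2016). Sliding requires the expensive term to be smooth or smoothable, and the box has no strongly convex regularizer of dimension-free range (Sidford and Tian, 2018). Our contribution is a scheme in which the two ideas work together, with one closed-form pass per iteration.

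The faster rates of Karmarkar et al. (2026) and Ouyang (2026) concern other geometries or quadratic objectives. Our lower bound uses a resisting oracle (Nemirovski and Yudin, 1983). Its nearest relative in the literature is the $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ bound of Diakonikolas and Kornowski (2026) for packing and covering programs.

## 3 Main results: algorithm and rates

### 3.1 Building the algorithm

Since $f_n$ is $l_n$-Lipschitz, Problem (2) has the same value as
$$
\min_{\mu\in\mathcal M,\ \nu\in(\Delta_{\mathcal Z})^N}\ \max_{\|y\|_\infty\le1}\ R(\mu)+f(\nu)+\langle y,\mu-\nu\rangle_l .
$$
The variable $\mu$ sees the dynamics, its copy $\nu$ sees the nonsmooth cost, and the price $y$ brings them together. We update the three in turn.

**The policy step** is that of [MBGO, Theorem 3.2]. Let $\mu'$ be induced by a positive policy $\pi'$, and let $c\in(\mathbb R^{\mathcal Z})^N$. Starting from $Q_N=c_N$, compute
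$$
V_n(x)=-\log\sum_a\pi'_n(a|x)e^{-Q_n(x,a)},\qquad\pi_n^+=\pi_n'e^{V_n-Q_n},\qquad Q_{n-1}=c_{n-1}+p_nV_n .
$$
Set $\mathrm{DP}(\mu',c)=\mu^{\pi^+}$. This takes one pass.

**Lemma 3.1.** *If $\mu^+=\mathrm{DP}(\mu',c)$, then for all $\mu\in\mathcal M$,*
$$
\langle c,\mu^+-\mu\rangle=\Gamma(\mu,\mu')-\Gamma(\mu,\mu^+)-\Gamma(\mu^+,\mu').
$$

**The cost step** approximately minimizes $\sigma\phi+D(\cdot,u^0)$ over $\Delta_{\mathcal Z}$, for a convex function $\phi$. It is a weighted dual averaging, as in Bach (2015), and does not use the kernels. Let $b_j=j(j+1)/2$. For $j=1,\dots,m$, take a subgradient $g^j$ of $\phi$ at $u^{j-1}$ and set
$$
u^j\propto u^0\exp\Big(-\frac{\sigma}{b_j}\sum_{i\le j}i\,g^i\Big).
$$
Return $\mathrm{Prox}_m(u^0,\phi)=(\bar u,u^+)$, where $\bar u=\sum_jj\,u^j/b_m$ and $u^+=u^m$. We write $m=\infty$ when both outputs are taken to be the exact minimizer.

**Lemma 3.2.** *Let $\phi=\phi_0+\langle c,\cdot\rangle$, where $\|c\|_\infty\le7/2$ and $\phi_0$ is convex with subgradients of sup norm at most $1$. Put $\eta=18\sigma^2/m$. Whenever $D(u,u^0)<\infty$,*
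$$
\sigma[\phi(\bar u)-\phi(u)]\le D(u,u^0)-D(u,u^+)-D(\bar u,u^0)+\eta .
$$
*In particular, $D(\bar u,u^+)\le\eta$. For $m=\infty$ these statements hold with $\eta=0$ for every convex Lipschitz $\phi$.*

Both lemmas are proved in Appendix A.

**The price step** divides the accumulated imbalance $\mu-\nu$ at each coordinate by the mass currently present there. Since this mass moves, the step creates an error. The correction $q^k$ below charges that error to $\mu$ and $\nu$.

> **Algorithm 1 (Priced MD-MFC)**
>
> **Input:** $K\ge1$, $m\in\{1,2,\dots,\infty\}$, $\beta\in(0,1]$, $\sigma\in(0,\beta/96]$, $\mu^0$, and $\nu^0\in(\Delta_{\mathcal Z})^N$.
>
> Set $\theta_k=k/K$, $\Theta_k=\sum_{j\le k}\theta_j$ and $\lambda=48L/\beta+2S/K$. Set $y^0=y^{-1}=0$, $\bar\nu^0=\nu^0$ and $w^0=\mu^0+\nu^0$.
>
> **For** $k=1,\dots,K$:
>
> 1. $s^k=\theta_ky^{k-1}+\theta_{k-1}(y^{k-1}-y^{k-2})$ and $q^k=\frac\beta2[(y^{k-1})^2-(y^{k-2})^2]$.
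> 2. $\mu^k=\mathrm{DP}(\mu^{k-1},c^k/\lambda)$, where $c_n^k=l_n(q_n^k+s_n^k)+\theta_k\nabla_nR(\tilde\mu^k)$ and $\tilde\mu^k=(\sum_{j<k}\theta_j\mu^j+\theta_k\mu^{k-1})/\Theta_k$.
> 3. $(\bar\nu_n^k,\nu_n^k)=\mathrm{Prox}_m\big(\nu_n^{k-1},\ \theta_kf_n/l_n+\langle q_n^k-s_n^k,\cdot\rangle\big)$ for each $n$.
> 4. $w^k=\mu^k+\bar\nu^k$ and $y^k=\mathrm{clip}_{[-1,1]}\dfrac{\beta w^{k-1}y^{k-1}+\theta_k(\mu^k-\bar\nu^k)}{\beta w^k}$.
>
> **Return** a policy inducing $\hat\mu=\sum_k\theta_k\mu^k/\Theta_K$.

The support of $w^k$ does not depend on $k$, and we set $y^k=0$ outside it. Once $\mu^0$ is computed, the algorithm uses $K$ passes and $M=mK$ subgradients of each $f_n$.

### 3.2 Convergence properties

**Theorem 3.3.** *Let $\Lambda>0$ satisfy $L\Lambda\ge\sum_nl_nD(\mu_n^*,\nu_n^0)$, and take $\sigma=\min\{\beta/96,\ \frac16\sqrt{\Lambda m/K}\}$. Then*
$$
F(\hat\mu)-F(\mu^*)\le\mathcal E:=\frac LK\Big(\frac{96\Gamma_0+192\Lambda}{\beta}+3\beta\Big)+24L\sqrt{\frac{\Lambda}{M}}+\frac{4S\Gamma_0}{K^2}. \tag{5}
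$$
*In particular, let $R=0$, $\nu^0=\mu^0$, $\Lambda=\Gamma_0$, $\beta=1$ and $m\ge K$. Then*
$$
F(\hat\mu)-F(\mu^*)\le\frac{300\,L(1+\Gamma_0)}{K}. \tag{6}
$$

Two other choices of the parameters are useful when $R=0$.

- With $\nu^0=\mu^0$ and $\beta=\min\{1,\sqrt{\Gamma_0}\}$, the error is $O\big(L(\Gamma_0+\sqrt{\Gamma_0})/K+L\sqrt{\Gamma_0/M}\big)$. For $K\ge\Gamma_0$ this is at most a constant times (4), even when $m=1$.
- If $\nu_n^0$ is the average of $\mu_n^0$ and the uniform distribution, one can take $\Lambda=\log2+\min\{\Gamma_0,\log|\mathcal Z|\}$.

*Proof.* We bound the three steps separately. The error of the price step is then cancelled by negative terms from the other two. Put
$$
D_l(u,v)=\sum_nl_nD(u_n,v_n),\qquad\mathcal H(u,v)=\sum_nl_n\big\|\sqrt{u_n}-\sqrt{v_n}\big\|_2^2 .
$$
The squared Hellinger distance is at most the relative entropy, so $\mathcal H\le D_l$. By (1), $\mathcal H\le L\Gamma$ on $\mathcal M$. For the analysis, define $\mu^{K+1}=\bar\nu^{K+1}=\mu^*$ and $\hat\nu=\sum_{k\le K}\theta_k\bar\nu^k/\Theta_K$.

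**Proposition 3.4.** *The prices of Algorithm 1 satisfy*
$$
\begin{aligned}
\Theta_K\sum_nl_n\|\hat\mu_n-\hat\nu_n\|_1\le{}&\sum_{k=1}^K\Big[\langle q^k+s^k,\mu^k-\mu^*\rangle_l+\langle q^k-s^k,\bar\nu^k-\mu^*\rangle_l\Big]+\frac{3\beta L}2\\
&+\frac{48}\beta\sum_{k=1}^{K+1}\Big[\mathcal H(\mu^k,\mu^{k-1})+\mathcal H(\bar\nu^k,\bar\nu^{k-1})\Big].
\end{aligned} \tag{7}
$$

The proof is in Appendix A.3.

*Policy step.* Let $\hat\mu^k=\sum_{j\le k}\theta_j\mu^j/\Theta_k$ and $\hat\mu^0=\mu^0$. We have $\hat\mu^k-\tilde\mu^k=(\theta_k/\Theta_k)(\mu^k-\mu^{k-1})$ and $\theta_k^2/\Theta_k\le2/K$. Apply (3) between $\hat\mu^k$ and $\tilde\mu^k$, and bound the norm by Pinsker's inequality and (1). Convexity of $R$ then gives
$$
\Theta_kR(\hat\mu^k)\le\Theta_{k-1}R(\hat\mu^{k-1})+\theta_kR(\mu^*)+\theta_k\langle\nabla R(\tilde\mu^k),\mu^k-\mu^*\rangle+\frac{2S}K\Gamma(\mu^k,\mu^{k-1}).
$$
By Lemma 3.1,
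$$
\langle c^k,\mu^k-\mu^*\rangle=\lambda\big[\Gamma(\mu^*,\mu^{k-1})-\Gamma(\mu^*,\mu^k)-\Gamma(\mu^k,\mu^{k-1})\big].
$$
We add these relations and sum over $k$. The leftover term $-\lambda\Gamma(\mu^*,\mu^K)$ supplies the index $K+1$ in
$$
\Theta_K[R(\hat\mu)-R(\mu^*)]+\sum_{k=1}^K\langle q^k+s^k,\mu^k-\mu^*\rangle_l\le\lambda\Gamma_0-\frac{48}\beta\sum_{k=1}^{K+1}\mathcal H(\mu^k,\mu^{k-1}). \tag{8}
$$

*Cost step.* Lemma 3.2 applies because $|s^k|\le3$ and $|q^k|\le1/2$. Use it with $u=\mu_n^*$, multiply by $l_n/\sigma$, and sum over $n$ and $k$. By convexity of $f$,
$$
\Theta_K[f(\hat\nu)-f(\mu^*)]+\sum_{k=1}^K\langle q^k-s^k,\bar\nu^k-\mu^*\rangle_l\le\frac1\sigma\Big[L\Lambda+KL\eta-\sum_{k=1}^{K+1}D_l(\bar\nu^k,\nu^{k-1})\Big].
$$
The triangle inequality for $\sqrt{\mathcal H}$ gives
$$
\mathcal H(\bar\nu^k,\bar\nu^{k-1})\le2D_l(\bar\nu^k,\nu^{k-1})+2D_l(\bar\nu^{k-1},\nu^{k-1}).
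$$
The last divergence is zero for $k=1$, and at most $L\eta$ otherwise by Lemma 3.2. Since $1/(2\sigma)\ge48/\beta$,
$$
\Theta_K[f(\hat\nu)-f(\mu^*)]+\sum_{k=1}^K\langle q^k-s^k,\bar\nu^k-\mu^*\rangle_l\le\frac{L\Lambda+2KL\eta}\sigma-\frac{48}\beta\sum_{k=1}^{K+1}\mathcal H(\bar\nu^k,\bar\nu^{k-1}). \tag{9}
$$

*Conclusion.* Add (7), (8) and (9). All price terms and all Hellinger terms cancel. Dividing by $\Theta_K\ge K/2$, we obtain
$$
\begin{aligned}
R(\hat\mu)+f(\hat\nu)&+\sum_nl_n\|\hat\mu_n-\hat\nu_n\|_1-F(\mu^*)\\
&\le\frac{4S\Gamma_0}{K^2}+\frac LK\Big(\frac{96\Gamma_0}\beta+3\beta+\frac{2\Lambda}\sigma\Big)+\frac{72L\sigma}m\le\mathcal E .
\end{aligned} \tag{10}
$$
The last step uses $2\Lambda/(K\sigma)\le192\Lambda/(\beta K)+12\sqrt{\Lambda/M}$ and $72\sigma/m\le12\sqrt{\Lambda/M}$. By the Lipschitz property, the left side of (10) is at least $F(\hat\mu)-F(\mu^*)$. This proves (5).

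For (6), the choice $\Lambda=\Gamma_0$ is allowed by (1), and $24\sqrt{\Gamma_0}\le12\Gamma_0+12$. ∎

### 3.3 Costs with Hölder gradients

If the costs have some smoothness, an approximate solution locates the optimal prices. The algorithm can then be restarted with a smaller price range.

**Theorem 3.5.** *Let $R=0$ and $\alpha\in(0,1]$. Suppose that each $f_n$ is convex and differentiable on $\mathbb R^{\mathcal Z}$, with $\|\nabla f_n(u)-\nabla f_n(v)\|_\infty\le H\|u-v\|_1^\alpha$. For $0<\varepsilon\le NH$, restarts of Algorithm 1 with $m=\infty$ find a policy of error at most $\varepsilon$ in*
$$
O\big(N(1+\Gamma_0)(H/\varepsilon)^{1/(1+\alpha)}\big)
$$
*passes.*

The proof is in Appendix B. The rate is $K^{-(1+\alpha)}$, while accelerated gradient methods give $K^{-(1+3\alpha)/2}$ (Nesterov, 2015). The exponent is therefore better for every $\alpha<1$. In exchange, the theorem uses exact cost steps and has a larger dependence on $N$.

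### 3.4 A matching lower bound

For $l_n=1$ and the uniform initial policy, (6) is of order $N^2\log|\mathcal A|/K$. Every policy has error at most $2N$. The smaller of these two bounds is sharp.

**Theorem 3.6.** *Let $N$ be even and $1\le K\le|\mathcal A|^{N/8}-2$. There are a finite state space and convex $1$-Lipschitz costs $f_n$ with the following property. For every deterministic algorithm that knows the costs and uses $K$ passes, there are kernels on which its output has error at least*
$$
\frac N{3072}\min\Big\{1,\frac{N\log|\mathcal A|}K\Big\}.
$$

The proof is in Appendix C.

## 4 Application to load control

Our results are theoretical. We report no simulations and have not optimized the constants. Table 1 gives the orders of magnitude needed for an error of $\varepsilon$ per time step, when $R=0$ and $l_n=1$.

| | Passes | Subgradients of each $f_n$ |
|---|---|---|
| MD-MFC | $\Gamma_0/\varepsilon^2$ | $\Gamma_0/\varepsilon^2$ |
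| Algorithm 1 | $\Gamma_0/\varepsilon$ | $\Gamma_0/\varepsilon+\min\{\Gamma_0,\log\lvert\mathcal Z\rvert\}/\varepsilon^2$ |
| Lower bound, in the range of Theorem 3.6 | $\Gamma_0/\varepsilon$ | any number allowed |

*Table 1: Comparison of the guarantees, with $\Gamma_0=N\log|\mathcal A|$.*

With dense kernels, a pass costs $O(N|\mathcal X|^2|\mathcal A|)$ operations. One inner iteration of the cost step, over all $n$, costs $O(N|\mathcal X||\mathcal A|)$ besides the subgradients. The work that still scales as $\varepsilon^{-2}$ is therefore the cheaper part.

In the water heater model of [MBGO], a function $\varphi:\mathcal X\to\{0,1\}$ indicates whether a heater is on, and the loss is $\sum_n(\rho_n(\varphi)-\gamma_n)^2$ for a target $\gamma$. This loss satisfies (3) with $S=N/2$. Placed in $R$, it contributes $2N\Gamma_0/K^2$ to (5). That is the accelerated rate anticipated in [MBGO], and taken alone it is standard.

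Theorem 3.3 allows nonsmooth requirements to be added to this loss. One example is the penalty $f_n=l_n\|\mu_n-\mu_n^{\rm nom}\|_1$ for departing from the nominal behaviour. Its exact cost step is the coordinatewise median of $\kappa e^{-\sigma\theta_k}v$, $\mu_n^{\rm nom}$ and $\kappa e^{\sigma\theta_k}v$, where $v=\nu_n^{k-1}e^{-\sigma(q_n^k-s_n^k)}$. The normalizing scalar $\kappa$ is found by sorting. No inner loop is then needed, and the term in $M$ disappears.

## 5 Future work

The hard instance has exponentially many states in $N$. Theorem 3.6 does not settle whether the factor $N^2$ is necessary for small state spaces or for randomized algorithms. We also have no lower bound matching Theorem 3.5. Finally, it would be useful to extend the price step to kernels that are learned from data.

## A Missing proofs: the three steps

### A.1 Proof of Lemma 3.1

For $\mu\in\mathcal M$ we have $\langle\mu_n,p_{n+1}V_{n+1}\rangle=\langle\rho_{n+1},V_{n+1}\rangle$. Hence
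$$
\Gamma(\mu,\mu')-\Gamma(\mu,\mu^+)=\sum_n\langle\mu_n,V_n-Q_n\rangle=\langle\rho_1,V_1\rangle-\langle c,\mu\rangle .
$$
The distribution $\rho_1$ does not depend on the policy. Subtracting the same identity at $\mu=\mu^+$ gives the result. ∎

### A.2 Proof of Lemma 3.2

All vectors below are supported in the support of $u^0$. Define
$$
\ell_i(u)=\phi(u^{i-1})+\langle g^i,u-u^{i-1}\rangle\le\phi(u),\qquad\Psi_j(u)=\sum_{i\le j}i\,[\sigma\ell_i(u)+D(u,u^0)].
$$
The formula for $u^j$ gives $\Psi_j(u)=\Psi_j(u^j)+b_jD(u,u^j)$. Put $t_j=\|u^j-u^{j-1}\|_1$. The linear part of $\phi$ cancels in $\phi-\ell_j$, so $\ell_j(u^j)\ge\phi(u^j)-2t_j$. By Pinsker's inequality,
$$
\begin{aligned}
\Psi_j(u^j)-\Psi_{j-1}(u^{j-1})&=b_{j-1}D(u^j,u^{j-1})+j[\sigma\ell_j(u^j)+D(u^j,u^0)]\\
&\ge j[\sigma\phi(u^j)+D(u^j,u^0)]-\big(2\sigma jt_j-\tfrac12b_{j-1}t_j^2\big).
\end{aligned}
$$
For $j\ge2$, the last parenthesis is at most $4\sigma^2j/(j-1)\le8\sigma^2$. For $j=1$ it is at most $9\sigma^2$, because
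$$
t_1^2\le D(u^1,u^0)+D(u^0,u^1)=\sigma\langle g^1,u^0-u^1\rangle\le\tfrac92\sigma t_1 .
$$
Summing over $j$ and using convexity,
$$
b_m[\sigma\phi(\bar u)+D(\bar u,u^0)]-9m\sigma^2\le\Psi_m(u^m)\le b_m[\sigma\phi(u)+D(u,u^0)-D(u,u^m)].
$$
Dividing by $b_m$ proves the first claim. Taking $u=\bar u$ proves the second.

Now let $m=\infty$. Since $\phi$ is Lipschitz, the minimizer has the same support as $u^0$. It satisfies $u^+\propto u^0e^{-\sigma g}$ for a subgradient $g$ at $u^+$. Therefore
$$
\sigma[\phi(u^+)-\phi(u)]\le\sigma\langle g,u^+-u\rangle=D(u,u^0)-D(u,u^+)-D(u^+,u^0).\qquad∎
$$

### A.3 Proof of Proposition 3.4

Fix a coordinate $(n,z)$ and omit it from the notation. Put $d^k=\mu^k-\bar\nu^k$ and $\delta^k=y^k-y^{k-1}$, and extend the definitions of $w^k$ and $q^k$ to $k=K+1$. Then $d^{K+1}=0$, $w^{K+1}=2\mu^*$ and $\delta^0=q^1=0$.

Clipping is the projection onto $[-1,1]$. Hence, for every $y\in[-1,1]$,
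$$
\theta_kd^k(y-y^k)\le\beta(w^ky^k-w^{k-1}y^{k-1})(y-y^k).
$$
Both sides vanish if $w^k=0$. Expanding $(\delta^k)^2$ gives the identity
$$
-\beta(w^ky^k-w^{k-1}y^{k-1})y^k=\beta w^{k-1}(y^{k-1})^2-\beta w^k(y^k)^2+w^{k-1}q^{k+1}-\tfrac\beta2w^{k-1}(\delta^k)^2 .
$$
From now on, sums run over $1\le k\le K$. Telescoping and using $y^Ky-(y^K)^2\le1/4$, we get
$$
y\sum\theta_kd^k\le\sum\theta_ky^kd^k+\frac{\beta w^K}4+\sum\Big[w^{k-1}q^{k+1}-\tfrac\beta2w^{k-1}(\delta^k)^2\Big]. \tag{11}
$$
We have $\theta_ky^k-s^k=\theta_k\delta^k-\theta_{k-1}\delta^{k-1}$ and $q^1+\dots+q^{K+1}=\frac\beta2(y^K)^2$. It follows that
$$
\sum\theta_ky^kd^k=\sum s^kd^k+\sum\theta_k\delta^k(d^k-d^{k+1}),
$$
$$
\sum q^{k+1}w^{k+1}=\sum q^k(w^k-2\mu^*)+\beta\mu^*(y^K)^2 .
$$
Substitute these in (11) and maximize over $y$:
$$
\Big|\sum\theta_kd^k\Big|\le\sum\big[s^kd^k+q^k(w^k-2\mu^*)\big]+\beta\Big(\frac{w^K}4+\mu^*\Big)+\sum E_k, \tag{12}
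$$
where
$$
E_k=\theta_k\delta^k(d^k-d^{k+1})+q^{k+1}(w^{k-1}-w^{k+1})-\tfrac\beta2w^{k-1}(\delta^k)^2 .
$$

We have $\theta_k\le1$ and $|q^{k+1}|\le|\delta^k|$. So $E_k$ is at most the sum, over $v=\mu$ and $v=\bar\nu$, of
$$
|\delta^k|\big(|v^{k+1}-v^k|+|v^{k+1}-v^{k-1}|\big)-\tfrac\beta2v^{k-1}(\delta^k)^2. \tag{13}
$$
Let $h_k=|\sqrt{v^k}-\sqrt{v^{k-1}}|$ and $r=h_k+h_{k+1}$. Each of the two differences in (13) is at most $2r\sqrt{v^{k-1}}+r^2$. Since $|\delta^k|\le2$ and $\beta\le1$, expression (13) is at most
$$
4r|\delta^k|\sqrt{v^{k-1}}-\tfrac\beta2v^{k-1}(\delta^k)^2+4r^2\le\Big(\frac8\beta+4\Big)r^2\le\frac{24}\beta(h_k^2+h_{k+1}^2).
$$
Each $h_k^2$ occurs at most twice in the sum over $k$. Moreover,
$$
s^kd^k+q^k(w^k-2\mu^*)=(q^k+s^k)(\mu^k-\mu^*)+(q^k-s^k)(\bar\nu^k-\mu^*).
$$
Multiply (12) by $l_n$ and sum over $(n,z)$. Since $w_n^K/4+\mu_n^*$ has mass $3/2$, we obtain (7). ∎

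## B Missing proofs: Theorem 3.5

Let $B_n(u,v)=f_n(u)-f_n(v)-\langle\nabla f_n(v),u-v\rangle$, so that $0\le B_n(u,v)\le H\|u-v\|_1^{1+\alpha}$. For $t>0$ and $\|e\|_1=1$,
$$
0\le B_n(u-te,v)=B_n(u,v)+B_n(u-te,u)-t\langle\nabla f_n(u)-\nabla f_n(v),e\rangle .
$$
Hence
$$
t\,\|\nabla f_n(u)-\nabla f_n(v)\|_\infty\le B_n(u,v)+Ht^{1+\alpha}. \tag{14}
$$

*One restart halves the error.* Suppose that $\bar\mu\in\mathcal M$ has error at most $\epsilon$, and define $t$ by $\epsilon=Ht^{1+\alpha}$. Put $g=\nabla F(\bar\mu)$, $g^*=\nabla F(\mu^*)$ and $r=4\epsilon/t$. By optimality, $\langle g^*,\mu-\mu^*\rangle\ge0$ on $\mathcal M$. Thus $\sum_nB_n(\bar\mu_n,\mu_n^*)\le\epsilon$, and (14) gives $\|g_n-g_n^*\|_\infty\le r/2$.

Run Algorithm 1 on the same $F$, split into the costs $f_n-\langle g_n,\cdot\rangle$ and the linear term $R=\langle g,\cdot\rangle$. Use the original $\mu^0$ together with
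$$
l_n=r,\quad S=0,\quad m=\infty,\quad\beta=1,\quad\nu^0=\mu^0,\quad K=\lceil16N(288\Gamma_0+3)/t\rceil .
$$
For $m=\infty$, the proof of (10) does not require the $l_n$ to be Lipschitz constants. With $d=\hat\mu-\hat\nu$, it gives
$$
F(\hat\nu)-F(\mu^*)+\langle g,d\rangle+r\sum_n\|d_n\|_1\le\frac{Nr(288\Gamma_0+3)}K\le\frac\epsilon4. \tag{15}
$$
Since $\langle g^*,\hat\mu-\mu^*\rangle\ge0$, we have $F(\hat\nu)-F(\mu^*)\ge\sum_nB_n(\hat\nu_n,\mu_n^*)-\langle g^*,d\rangle$. So (15) implies
$$
\sum_nB_n(\hat\nu_n,\mu_n^*)+\frac r2\sum_n\|d_n\|_1\le\frac\epsilon4 .
$$
Hence $\sum_n\|d_n\|_1\le t/8$. By (14), we also have $\|\nabla f_n(\hat\nu_n)-g_n^*\|_\infty\le r/2$, and therefore $\|\nabla f_n(\hat\nu_n)-g_n\|_\infty\le r$. Using (15) once more,
$$
F(\hat\mu)\le F(\hat\nu)+\langle g,d\rangle+r\sum_n\|d_n\|_1+H(t/8)^{1+\alpha}\le F(\mu^*)+\frac\epsilon2 .
$$

*Counting the passes.* A minimizer of $\langle\nabla F(\mu^0),\cdot\rangle$ over $\mathcal M$ takes one pass and has error at most $4NH$. Start there, and halve $\epsilon$ until it is at most $\varepsilon$. We always have $t\le4N$, so each restart uses $O(N(1+\Gamma_0)/t)$ passes. The values of $1/t$ grow geometrically, with ratio at least $\sqrt2$, and never exceed $(H/\varepsilon)^{1/(1+\alpha)}$. Summing proves the theorem. ∎

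## C Missing proofs: Theorem 3.6

The notation introduced here is local to this appendix.

### C.1 The control problem

Let $\mathcal I=\mathcal A^{N/2}$ and set
$$
Q=K+2,\quad h=\lfloor\tfrac16\log_2|\mathcal I|\rfloor,\quad G=\lceil(K+1)/h\rceil,\quad T=Gh,\quad J=6Q\,2^h .
$$
Since $3\le Q\le|\mathcal I|^{1/4}$, we have $h\ge1$ and $G\,8^hQ\le|\mathcal I|$. Partition $\mathcal I$ into groups $\mathcal I_1,\dots,\mathcal I_G$, each of size at least $8^hQ$. Let $\mathcal J$ be a disjoint union of blocks $\mathcal J_1,\dots,\mathcal J_{G+1}$ of size $J$, and let $U_r$ be the uniform distribution on $\mathcal J_r$.

The states are the words of length less than $N/2$ over $\mathcal A$, together with absorbing states $(j,\pm)$ for $j\in\mathcal J$. At time $1$ the state is the empty word, and each action is appended to the current word. The state-action pair at time $N/2$ is thus an element of $\mathcal I$. Its law $\xi$ depends only on the policy, and every $\xi\in\Delta_{\mathcal I}$ is attainable.

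The next transition sends $i\in\mathcal I$ to $(j,\pm)$ with probability $(W\pm B)_{ji}/8$. This is a kernel provided that $|B|\le W$ entrywise and the columns of $W$ sum to $4$. All other transitions are fixed and known.

Take $f_n=0$ for $n\le N/2$, and $f_n=\sum_j|\rho_n(j,+)-\rho_n(j,-)|$ afterwards. Then
$$
F=\frac N8\|B\xi\|_1 .
$$
A forward product with the unknown kernel is determined by $W\xi$ and $B\xi$ for some $\xi\in\mathbb R^{\mathcal I}$. A backward product is determined by $W^\top v$ and $B^\top v'$ for some $v,v'\in\mathbb R^{\mathcal J}$.

### C.2 The adversary

We use the following fact. Given $c>0$ and at most $Q$ vectors in $\mathbb R^E$, some point of $[-c,1]^E$ is orthogonal to all of them and has at most $Q$ coordinates in $(-c,1)$. Indeed, any vertex of the corresponding polytope has this property.

Stage $t$ is carried out when the $t$-th forward query $\xi^t$ arrives. The law $\xi$ of the output counts as one more forward query. Any remaining stages up to $T$ are carried out with zero queries.

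Write $t=(r-1)h+s$ with $1\le s\le h$, and put $\omega_t=2^{s-1}/J$. If $s=1$, let $C_t=\mathcal I_r$ and $E_t=\mathcal J_r$. Otherwise let $C_t=\{g_{t-1}=1\}$ and $E_t=\{e_{t-1}=1\}$. Use the fact to choose the following vectors, and extend them by zero:

- $g_t\in[-\frac13,1]^{C_t}$, orthogonal to $\mathbf 1$ and to $\xi^1,\dots,\xi^t$;
- $e_t\in[-1,1]^{E_t}$, orthogonal to $\mathbf 1$ and to all earlier $v$;
- $b_t\in[-1,1]^{O_t}$, where $O_t=\{e_t=-1\}$, orthogonal to all earlier $v'$.

Let $g_0=\mathbf 1/G$. Let $W_0$ have the column $U_1+2U_r+U_{r+1}$ at every $i\in\mathcal I_r$. Define
$$
W=W_0+\sum_{t=1}^T\omega_te_tg_t^\top,\qquad B=\sum_{t=1}^T\omega_tb_t(g_{t-1}-g_t)^\top .
$$
The terms with $t>k$ vanish on the $k$-th forward query, and on every backward query made before stage $k+1$. Each answer therefore depends only on stages already carried out, and it agrees with the final matrices.

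### C.3 The matrices define a kernel

The columns of $W$ sum to $4$, because $e_t\perp\mathbf 1$.

Fix $i\in\mathcal I_r$ and put $t_0=(r-1)h+1$. Let $t$ be the last stage with $i\in C_t$, and let $\gamma=g_t(i)$. Then $g_\tau(i)=1$ for $t_0\le\tau<t$, and $g_\tau(i)=0$ for all $\tau\ge1$ outside $[t_0,t]$.

By induction, $U_r+\sum_{t_0\le\tau<t}\omega_\tau e_\tau$ is nonnegative and equals $\omega_t$ on $E_t$. So column $i$ of $W$ is $U_1+U_r+U_{r+1}+\zeta$ for some $\zeta\ge0$. This vector $\zeta$ equals $(1-\gamma)\omega_t$ on $O_t$, and $(1+\gamma)\omega_t$ on $\{e_t=1\}$.

Column $i$ of $B$ is
$$
\frac{\omega_1b_1}G-g_{t_0}(i)\,\omega_{t_0}b_{t_0}+\mathbb 1_{t>t_0}(1-\gamma)\,\omega_tb_t+\mathbb 1_{t<T}\,\gamma\,\omega_{t+1}b_{t+1}.
$$
In absolute value, the first two terms are bounded by $U_1$ and $U_r$, and the third by $\zeta$ on $O_t$. If $t=rh$, the fourth is bounded by $U_{r+1}$. Otherwise it is supported in $\{e_t=1\}$, where it is bounded by $2|\gamma|\omega_t\le(1+\gamma)\omega_t$. Hence $|B|\le W$.

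### C.4 The error

*The optimal value is zero.* Since $g_t$ sums to zero, at least $|C_t|/4-Q$ of its coordinates equal $1$. This is at least $|C_t|/8$ when $|C_t|\ge8Q$. As $|\mathcal I_r|\ge8^hQ$, each group contains some $i_r$ with $g_t(i_r)=1$ at all $h$ of its stages. Let $\xi^*$ be uniform on $\{i_1,\dots,i_G\}$. Then $\langle g_t,\xi^*\rangle=1/G$ for $0\le t\le T$, so $B\xi^*=0$.

*The output has a large value.* Since $e_t$ sums to zero, it takes each of the values $\pm1$ at least $|E_t|/2-Q$ times. By induction on $s$, this number is at least $2^{-s}J-2Q$. Thus
$$
\omega_t\|b_t\|_1\ge\frac{2^{s-1}}J\,(2^{-s}J-3Q)\ge\frac14 .
$$
The sets $O_t$ are pairwise disjoint, and the law $\xi$ of the output is orthogonal to $g_T$. Hence
$$
F\ge\frac N{32}\sum_{t=1}^T|\langle g_{t-1}-g_t,\xi\rangle|\ge\frac N{32}\langle g_0-g_T,\xi\rangle=\frac N{32G}. \tag{16}
$$
Finally, $1/G\ge\frac12\min\{1,h/(2K)\}$ and $h\ge N\log|\mathcal A|/24$. This proves the theorem. ∎

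### C.5 The constant in (4)

Run MD-MFC from the uniform policy against this adversary, with $|\mathcal A|=2$ and $K=N$ large. Take the minimizer that produces $\xi^*$ and acts uniformly after time $N/2$. Then $\Gamma(\mu^*,\mu^0)=\log(|\mathcal I|/G)\le N/2$. This value does not depend on the adversary's choices, so the prescribed step size is known in advance.

The law $\xi$ of every iterate is either a forward query or the output. So (16) applies to every iterate, and all of them have error of order $N$. With $(\sum_nl_n^2)^{1/2}$ in place of $L$, bound (4) would give an error of at most $\sqrt N$. It therefore cannot hold with that constant for all convex Lipschitz costs.
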